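# LEARNING TO LOSE A ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

This paper asks whether players who follow Crawford's learning process earn the value of a zero-sum game. Returns are taken at their expectations, negative probabilities are cut off at zero, and the stakes are small, so that adjustment is slow. For every pair of rules in Crawford's class and every $\varepsilon>0$, there is an open set of large, strictly dominance-solvable games with payoffs in $[0,1]$ in which one player can guarantee $1-\varepsilon$, yet averages at most $\varepsilon$ when both start near the uniform mixtures. In the worst case over games with payoffs in $[0,1]$ and over arbitrary opponents, the fraction of the value secured by a learner with $n$ pure strategies is of order exactly $n^{-1/3}$.

## 1. INTRODUCTION

A LEARNING PROCESS can fail to settle at the solution of a zero-sum game and still give the players its value. The continuous-time regularized learners of Mertikopoulos, Papadimitriou, and Piliouras [**8**], for example, may cycle forever, but their average returns converge to the value. Instability of this kind leaves the minimax theory intact as a prediction of who wins and how much.

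In 1974, Crawford [**4**] studied players who adjust the probability of each pure strategy in response to its excess over the average return, and then divide the adjusted probabilities by their sum. He proved that mixed-strategy solutions are almost always unstable. For $2\times2$ games he also reported that the process finds pure saddle points from any start, and that the probability boundaries distort its time averages when the solution is mixed. These observations leave two questions about larger games. Is a saddle point still found? And how much can the distortion cost a player?

The closest relatives of the process suggest reassuring answers. If below-average returns are ignored, its continuous-time version is an excess payoff dynamic of the kind that Hofbauer and Sandholm [**6**] show to approach the set of solutions. With a linear response, the process is the "regret matching$^+$" of Tammelin [**13**], a variant of the rule of Hart and Mas-Colell [**5**], with the accumulated regrets rescaled to a fixed sum after each round. Regret matching$^+$ secures the value against any opponent, and Cai et al. [**3**, Theorem 1] prove that in self-play it converges to a strict saddle point whenever there is one. The slow limit of the process also belongs, away from the boundaries, to the Riemannian dynamics of Mertikopoulos and Sandholm [**9**], although their results on time averages require an additional integrability condition.

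On the negative side, Berger and Hofbauer [**1**], Sandholm, Dokumacı, and Lahkar [**11**], Hofbauer and Sandholm [**7**], and Mertikopoulos and Viossat [**10**] show that strictly dominated strategies can survive under many dynamics. The games that generate their cycles are not zero-sum. I borrow from them the device of duplicating strategies and then perturbing an attractor.

I shall show that Crawford's process can miss the value by almost the entire range of payoffs, in a zero-sum game solved by three rounds of strict dominance. This happens for every rule in his class, for an open set of games, and however small the stakes. The cause is the division by the sum, which makes a player learn faster when his mixture is spread over many strategies. Bowling and Veloso [**2**] observed that learning faster while losing promotes convergence. In the games below, the loser learns fastest during the short spells in which he is winning.

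Section 2 describes the model. Section 3 constructs a cycle in a $4\times4$ game with weighted strategies, and Section 4 transfers it to the original process. Section 5 determines, up to a constant factor, the share of the value that a slow learner is sure to receive. Section 6 discusses the results.

## 2. A MODEL OF SLOW LEARNING

Let $M$ be an $n\times m$ matrix with entries in $[0,1]$. When player $X$ chooses row $i$ and player $Y$ chooses column $j$, $Y$ pays $X$ the amount $sM_{ij}$. The number $s>0$ is the *stake*, and all returns will be measured per unit of stake. For mixtures $x$ and $y$, put

$$f=My,\qquad g=M'x,\qquad H=x'My,\qquad \psi_i=f_i-H,\qquad \phi_j=H-g_j .$$

An *adjustment rule* is a differentiable function that vanishes at zero and has a positive derivative. Given rules $F$ and $G$, the mixtures change from period $q$ to period $q+1$ according to

$$x_{i,q+1}=\frac{[x_{iq}+F(s\psi_{iq})]^+}{\sum_p[x_{pq}+F(s\psi_{pq})]^+},\qquad
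y_{j,q+1}=\frac{[y_{jq}+G(s\phi_{jq})]^+}{\sum_p[y_{pq}+G(s\phi_{pq})]^+}, \tag{2.1}$$

where $[u]^+=\max(u,0)$.[^1] The denominators are positive because some strategy in use earns at least the average. For linear rules, lowering the stake is the same as lowering the speed of adjustment.

[^1]: Crawford writes his equations for the interior and does not state the boundary rule used in his simulations. Cutting off negative numerators is my convention throughout.

To study small stakes, I use the reflection of Skorokhod [**12**]. A nonnegative variable $z$ has *drift* $b$ if

$$z(t)=\max\Big\{z(0)+\int_0^t b,\ \max_{0\le\sigma\le t}\int_\sigma^t b\Big\}. \tag{2.2}$$

Thus, almost everywhere, $\dot z=b$ when $z>0$ and $\dot z=b^+$ when $z=0$.

Give each row a constant *weight* $k_i\ge0$ and a variable *score* $z_i\ge0$. Give each column a weight $l_j\geq 0$ and a score $w_j\geq 0$. The *weighted system* is

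$$\alpha=\sum k_iz_i,\qquad \beta=\sum l_jw_j,\qquad x_i=\frac{k_iz_i}{\alpha},\qquad y_j=\frac{l_jw_j}{\beta},$$

$$z_i\text{ has drift }\alpha\psi_i=\sum_pk_pz_p(f_i-f_p),\qquad w_j\text{ has drift }\beta\phi_j. \tag{2.3}$$

A strategy of weight zero is never played, but its score is recorded. Since $\sum x_i\psi_i=\sum y_j\phi_j=0$, the sums $\sum k_iz_i^2$ and $\sum l_jw_j^2$ are constant. Hence $\alpha$ and $\beta$, if initially positive, stay bounded away from zero and infinity. The drifts are locally Lipschitz, so successive approximation in (2.2) gives a unique solution for all time. Multiplying $z$ and $w$ by separate positive constants, which I call *rescaling*, gives another solution with the same mixtures.

To connect (2.1) with (2.3), give every row the weight $\kappa>0$ and every column the weight $\kappa'=\kappa G'(0)/F'(0)$. Put $h=sF'(0)/\kappa$. Then the mixtures of (2.1) are generated by the recursion

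$$z_i\mapsto\Big[z_i+h\alpha\frac{F(s\psi_i)}{sF'(0)}\Big]^+,\qquad
w_j\mapsto\Big[w_j+h\beta\frac{G(s\phi_j)}{sG'(0)}\Big]^+ . \tag{2.4}$$

As $s\to0$, the two fractions converge uniformly to $\psi_i$ and $\phi_j$. The scores in (2.4) may also be rescaled at any time.

The usual error bound for Euler's method applies. Measure distances between score vectors in the maximum norm. Suppose that a drift $b$ is bounded by $K$ and is $K$-Lipschitz within distance $r_0$ of a solution $\zeta(t)$. If $\zeta_{q+1}=[\zeta_q+hb(\zeta_q)+h\xi_q]^+$ with $\|\xi_q\|\le\xi$, then

$$\|\zeta_q-\zeta(qh)\|\le e^{KT}\big(\|\zeta_0-\zeta(0)\|+T\xi+TK^2h\big)\qquad(qh\le T), \tag{2.5}$$

provided the right side is less than $r_0$. Indeed, (2.2) shows that $\zeta(qh)$ obeys the same recursion with errors at most $K^2h$, and (2.5) follows by induction. The bound also holds if the function $b$ changes at multiples of $h$.

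Two more formulas will be needed. Write $\tilde\psi_i=\psi_i$ if $z_i>0$ and $\tilde\psi_i=\psi_i^+$ otherwise, and define $\tilde\phi_j$ likewise. Differentiation gives

$$\dot x_i=k_i\tilde\psi_i-x_i\sum_pk_p\tilde\psi_p,\qquad
\dot y_j=l_j\tilde\phi_j-y_j\sum_pl_p\tilde\phi_p . \tag{2.6}$$

An unused strategy therefore stays unused while its return is no better than the average. If only rows $i$ and $p$ are involved and $f_i\ge f_p$, the ratio $\rho=x_i/x_p$ satisfies

$$\dot\rho=(f_i-f_p)(k_i+k_p\rho^2). \tag{2.7}$$

I call this motion a *switch* from $p$ to $i$. Integration shows that it is complete, with $x_p=0$, by the time $\int(f_i-f_p)\,dt$ reaches $\pi/(2\sqrt{k_ik_p})$. The same holds for columns.

## 3. A CYCLE IN A WEIGHTED GAME

Fix $0<\delta\le1/100$ and consider the game

$$\begin{array}{c|cccc}
 &1&2&3&4\\ \hline
A&0&1-3\delta&1-7\delta&1-12\delta\\
B&\delta&1-5\delta&1-6\delta&1-12\delta\\
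C&1-\delta&1-2\delta&1-9\delta&1-12\delta\\
D&1&1-10\delta&1-10\delta&1-11\delta
\end{array} \tag{3.1}$$

Column 4 strictly dominates columns 2 and 3. Once these are removed, $D$ strictly dominates the other rows, and then column 4 dominates column 1. The solution is the strict saddle point $(D,4)$, with value $1-11\delta$.

Choose the weights

$$(k_A,k_B,k_C,k_D)=(\lambda^3,\lambda,\lambda^{-2},0),$$

$$l_1=\frac{\delta^2e^{-21/\delta}}{100},\qquad l_2=1,\qquad l_3=\frac{l_1e^{-3\pi/(\delta l_1)}}{300},\qquad l_4=0 .$$

The number $\lambda$ will be large, and $O(\cdot)$ in this section refers to $\lambda\to\infty$ with $\delta$ fixed. The row weights make the switches from $C$ to $A$ and from $A$ to $B$ almost immediate. The switch from $B$ to $C$ consists of a long delay followed by a sudden jump.

By (2.6),

$$|\dot y_j|\le l_j+3y_j\le4,\qquad l_j+3y_j(t)\le\big(l_j+3y_j(0)\big)e^{3t}. \tag{3.2}$$

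Since $y_4=0$, we also have

$$\begin{aligned}
f_A-f_C&=\delta(2-3y_2)-(1+\delta)y_1=\delta(3y_3-1)-(1-2\delta)y_1,\\
f_B-f_A&=\delta(1-3y_2),\\
f_C-f_B&=(1-2\delta)y_1+3\delta(y_2-y_3).
\end{aligned} \tag{3.3}$$

Start with $X$ playing $C$ and $Y$ playing $y^\circ=(0,\tfrac23,\tfrac13,0)$. The mixtures return to this point in four stages. Time is counted afresh in each stage.

(i) *$Y$ abandons column 2, while $X$ passes from $C$ through $A$ to $B$.* Whatever mixture of $A,B,C$ is played, $g_1-g_2\le\delta$ and $g_3-g_2\le-\delta$. Hence $\phi_2\le\delta(y_1-y_3)$. For $t\le7/\delta$, (3.2) bounds both $y_1$ and $|\dot y_1|$ by $\delta^2/100$. During this time, as long as $0<y_2\le2/3$,

$$\dot y_2\le(1-y_2)\phi_2+2l_1\le-\frac\delta3\Big(\frac13-2y_1\Big)+2l_1\le-\frac\delta{10}.$$

So $y_2$ reaches zero before time $7/\delta$, which ends the stage. Until then, (3.3) shows that $f_A-f_C$ and $f_B-f_A$ both increase at rate at least $\delta^2/4$.

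Initially $f_A=f_C=f_B+\delta$. Since $\sqrt{k_Ak_C}=\lambda^{1/2}$, the switch from $C$ to $A$ takes time $O(\lambda^{-1/4})$, during which $B$ remains the worst of the three rows and is unused. Player $X$ then plays $A$ until $y_2=1/3$. By (3.2), this occurs no earlier than time $1/12$.

At that moment $f_B$ overtakes $f_A$. Since $\sqrt{k_Ak_B}=\lambda^2$, the switch to $B$ takes time $O(\lambda^{-1})$, and $C$ stays unused because $f_C<f_A\le f_B$. The fall of $y_2$ from $1/3$ to zero takes at least another $1/12$. The stage therefore ends with $X$ playing $B$.

(ii) *$Y$ moves to column 1, and $X$ is slow to respond.* As long as $x_A=0$ and $x_C\le1/2$, we have $g_1\le1/2$ and $g_2>g_3\ge1-9\delta$. Thus column 2 stays unused, and $Y$ switches from column 3 to column 1 in time $O(1)$ and remains there.

Meanwhile $f_B-f_A=\delta$, and $f_C-f_B$ rises from a negative value to $1-2\delta$. Player $X$ plays $B$ until this difference reaches zero. He then begins a switch to $C$, with $A$ unused. By (2.7), the ratio $\rho=x_C/x_B$ is

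$$\rho=\lambda^{-3/2}\tan\Big(\lambda^{-1/2}\int(f_C-f_B)\,dt\Big).$$

It stays below $\delta$ for at least $\lambda^{1/2}$ units of time, so $Y$ does reach column 1 first. It reaches 1, which ends the stage, within time $O(\lambda^{1/2})$.

Call the interval from $Y$'s arrival at column 1 until $\rho=\delta$ the *long wait*. It lasts at least $\lambda^{1/2}-O(1)$, and $H\le2\delta$ throughout. Afterwards $\dot\rho\ge\lambda\rho^2/2$, so $\rho$ passes from $\delta$ to 1 in time $O(\lambda^{-1})$.

(iii) *$X$ completes his switch.* While $y_1\ge9/10$, we still have $f_B>f_A$ and $\dot\rho\ge\lambda\rho^2/2$. The switch is therefore complete within a further $2/\lambda$, during which each $y_j$ moves by at most $8/\lambda$. The stage ends with $X$ playing $C$ and $y_3\le2l_3$.

(iv) *$Y$ returns to $y^\circ$.* The argument applies to any state in which $X$ plays $C$ and $y_3\le2l_3$. By (3.3), $C$ is strictly better than $A$ and $B$ while $y_3<1/3$, so $X$ does not move. For $t\le\pi/(\delta l_1)$, (3.2) gives $y_3\le l_1/100$. Against $C$ we have $\phi_1\le-\delta y_2$ and $\phi_2=\delta y_1-7\delta y_3$. During this time, as long as $y_1>0$,

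$$y_1\dot y_2-y_2\dot y_1\ge\delta\big(y_1^2+l_1y_2^2-7y_3\big)\ge\frac{\delta l_1}{2}\big(y_1^2+y_2^2\big).$$

The angle $\arctan(y_2/y_1)$ thus grows at rate at least $\delta l_1/2$, and $y_1$ vanishes by time $\pi/(\delta l_1)$. Column 1 is the worst reply to $C$, so it stays unused. The switch from column 2 to column 3 now carries $y$ to $y^\circ$ in time $O(1)$.

The mixtures are therefore periodic, with some period $L$. All but $O(1)$ of each period belongs to the long wait, so the mean of $H$ is at most $3\delta$ for large $\lambda$.

It remains to follow the scores. Rescale so that $\sum k_iz_i^2=\sum l_jw_j^2=1$. The six scores of positive weight are then determined by the mixtures, and so are periodic. By the Cauchy–Schwarz inequality, $\alpha^2$ is at most the total weight of the rows in use, with equality when only one is in use.

While $X$ plays $A$, we have $\alpha=\lambda^{3/2}$ and $\psi_D=y_1-7\delta y_2-3\delta y_3\le-2\delta$. The two switches involving $A$ contribute $O(\lambda^{5/4})$ to $\int\alpha\psi_D$. In the rest of the period, both $\alpha$ and the elapsed time are $O(\lambda^{1/2})$. Hence, for large $\lambda$,

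$$\int_0^L\alpha\psi_D\,dt\le-\frac\delta6\lambda^{3/2}+O(\lambda^{5/4})<0. \tag{3.4}$$

The short spell at $A$ erases all the credit that $D$ earns during the long wait. Also $\int_0^L\beta\phi_4\,dt<0$ for large $\lambda$, because $\sqrt{l_3}\le\beta\le\sqrt3$ and $\phi_4\le-1/2$ during the long wait.

By (2.2), one period acts on each of $z_D$ and $w_4$ by a map $u\mapsto\max(u-c_1,c_2)$ with $c_1>0$ and $c_2\ge0$. Each of these scores therefore has a unique periodic path, which it joins in a time that is bounded for bounded initial values. Let $\Gamma(t)=(Z(t),W(t))$ be the resulting periodic solution.

Along $\Gamma$, every score is zero with strictly negative drift on some interval. This occurs in stage (iv) for $A$, $B$, and column 1, during the spell at $A$ for $C$, and in the long wait for columns 2 and 3. If $Z_D$ never had negative drift at zero, its derivative would equal its drift almost everywhere, and (3.4) would contradict periodicity. Continuity of the drift then supplies an interval. The same argument applies to $W_4$.

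Finally, consider the solution with all scores initially equal to 1. Here $y$ starts in proportion to $(l_1,1,l_3,0)$. For $t\le1/30$, (3.2) and (3.3) give $f_C-f_A\ge\delta/2$ and $f_A-f_B\ge\delta$. Conservation of $\sum k_iz_i^2$ gives $k_Cz_C\le2\lambda^{1/2}$. The drift of $z_A$ is thus at least $-2\lambda^{1/2}$, while that of $z_B$ is at most $-\delta\lambda^3z_A$. Consequently $z_B$ vanishes within time $2/(\delta\lambda^3)$. Player $X$ then switches from $A$ to $C$ in time $O(\lambda^{-1/2})$. At that point $y_3\le2l_3$, and stage (iv) leads to the cycle.

The results of this section can be collected as follows.

THEOREM 3.1: *For $0<\delta\le1/100$ and all sufficiently large $\lambda$, the weighted system for (3.1) has a periodic solution $\Gamma$ on which the mean of $H$ is at most $3\delta$. Each score of $\Gamma$ is zero with negative drift on some interval. The solution with all scores initially 1 joins a rescaling of $\Gamma$ in finite time.*

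## 4. EXTENSION TO THE UNWEIGHTED PROCESS

Process (2.1) treats all of a player's strategies alike, but weights can be imitated by repeating strategies. We must show that the cycle survives when the copies differ slightly, when $D$ and column 4 can be played, and when time is discrete.

Fix $F$ and $G$, and fix $\delta$ and $\lambda$ as in Theorem 3.1. For small $\kappa$, put $\kappa'=\kappa G'(0)/F'(0)$. Form a matrix $M_\kappa$ from (3.1) by taking $\lceil k_i/\kappa\rceil$ copies of each row $i=A,B,C$ and $\lceil l_j/\kappa'\rceil$ copies of each column $j=1,2,3$. Keep one copy of $D$ and one of column 4.

The *reference system* is (2.3) for $M_\kappa$, with each weight of Section 3 divided equally among the copies. These weights differ from the uniform weights $\kappa,\kappa'$ of (2.4) by at most $4\kappa+4\kappa'$ in total. Giving all copies of a strategy the same score turns the two solutions of Theorem 3.1 into reference solutions.

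Both solutions are bounded, with $\alpha$ and $\beta$ bounded away from zero. In a fixed neighborhood of either, the drifts in (2.3) are therefore bounded and Lipschitz in the scores, the matrix entries, and the weights. Here scores and entries are measured in the maximum norm, and weights in the sum norm. The bounds depend on the total weights and not on the number of copies, so a single constant $K$ serves for all small $\kappa$.

The first step is to show that nearby reference solutions join the cycle exactly. More precisely, there are $r_1>0$ and a multiple $T$ of $L$, both independent of $\kappa$, such that a reference solution starting within $r_1$ of any point $\Gamma(\theta)$ has the form

$$\big(cZ(t+\theta'),\ c'W(t+\theta')\big),\qquad c,c'\ge\tfrac12,\qquad\text{for all }t\ge T. \tag{4.1}$$

By Gronwall's inequality, such a solution stays within $e^{4KL}r_1$ of $\Gamma(\theta+t)$ for $t\le4L$. For each of the eight strategies, choose a closed interval on which its score along $\Gamma$ is zero and its drift is bounded above by a negative constant. If $r_1$ is small, then along the nearby solution all copies of that strategy have score zero at the end of the interval. Their drifts are identical, so their scores agree from then on. Each of the eight intervals occurs in full before time $2L$. After that time we are dealing with a solution of the $4\times4$ system.

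Between times $2L$ and $4L$, apply the same reasoning to a closed interval late in stage (iv), on which $y_3<1/3$ and $Z_A,Z_B,W_1$ are all zero with negative drift. At its end the nearby solution has $X$ playing $C$, with $y_1=0$ and $y_3<1/3$. It therefore reaches $(C,y^\circ)$ in bounded time. From then on, its scores of positive weight are those of a rescaling of $\Gamma$. The factors satisfy $c^2=\sum k_iz_i^2$ and $c'^2=\sum l_jw_j^2$, and so are close to 1. The two scores of weight zero join their periodic paths after a bounded number of further periods. This proves (4.1).

Now let $M$ be any matrix with entries in $(0,1)$ that differ from those of $M_\kappa$ by less than $\kappa$. In the neighborhoods just described, recursion (2.4) for $M$ is Euler's method for the reference system with an error

$$\xi=O(\kappa)+o(1),$$

where the last term tends to zero with $s$, uniformly in $M$.

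Choose $r\le r_1$ so small that scores within $2e^{K(T+1)}r$ of $\Gamma(t)$ lie in the neighborhood above and, for small $\kappa$, give a value of $H$ within $\delta$ of its value at $\Gamma(t)$. Then take $\kappa$, and after it $s$, so small that $h\le1$ and

$$e^{K(T+1)}(T+1)(\xi+K^2h)\le r/2 .$$

Consider a block of $\lceil T/h\rceil$ periods of (2.4) beginning within $r$ of $\Gamma(\theta)$. By (2.5), the scores stay within $r/2$ of the reference solution with the same starting point. By (4.1), they end within $r/2$ of a rescaled point of $\Gamma$. Dividing by $c$ and $c'$ leaves the mixtures unchanged and puts the scores within $r$ of $\Gamma$ again. The argument can therefore be repeated forever.

Throughout each block the scores are within $2e^{K(T+1)}r$ of the corresponding points of $\Gamma$. Since $T$ is a multiple of $L$, the mean of $H$ over the block is at most $3\delta+\delta+O(h)$. This is at most $5\delta$ for small $s$.

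To start the first block, use the scores $z_i=nx_{i0}$ and $w_j=my_{j0}$, where $n\times m$ is the size of $M$. These all equal 1 at the uniform mixtures. By Theorem 3.1, the reference solution from that point joins a rescaling of $\Gamma$ at a time independent of $\kappa$. The rescaling factors are at least 1, since each player's weights sum to at least 1. Apply (2.5) over this initial interval, with $\kappa$ and $s$ chosen small enough for it as well. From all initial mixtures sufficiently near the uniform ones, the rescaled scores come within $r$ of $\Gamma$.

In the initial interval and in every block, the scores are bounded and $\alpha,\beta$ are bounded away from zero, independently of $\kappa$. Thus $x_D=\kappa z_D/\alpha$ and $y_4=\kappa'w_4/\beta$ are $O(\kappa)$ in every period. If $\kappa<\delta/2$, the three rounds of strict dominance in (3.1) remain valid for $M$, whose value exceeds $1-12\delta$. Taking $\delta\le\varepsilon/12$ and $\kappa$ small gives the main result.

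THEOREM 4.1: *For any adjustment rules $F,G$ and any $\varepsilon>0$, there are dimensions $n,m$, a nonempty open set of $n\times m$ matrices with entries in $(0,1)$, a neighborhood of the pair of uniform mixtures, and a number $s_0>0$ with the following properties.*

*(a) Each game in the set is solved by three rounds of strict dominance by pure strategies. Its value exceeds $1-\varepsilon$.*

*(b) For every game in the set, every stake $0<s<s_0$, and every initial pair in the neighborhood, process (2.1) gives each player's optimal strategy probability less than $\varepsilon$ in every period, and*

$$\limsup_{Q\to\infty}\frac1Q\sum_{q<Q}H_q\le\varepsilon .$$

## 5. THE RETURN THAT LEARNING GUARANTEES

The games of Theorem 4.1 are large, and this is unavoidable. Suppose now that only $X$ follows (2.1), while $Y$ chooses any sequence of mixtures. Give all $n$ rows weight 1, and rescale so that $\sum z_i^2=1$. Then $1\le\alpha\le\sqrt n$. I first consider (2.3) on $[0,T]$, with an arbitrary piecewise constant vector of returns $f(t)\in[0,1]^n$.

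Put $a=n^{-1/3}$, $J=\int_0^TH\,dt$, and $U(t)=\int_0^t\alpha H$. For $t\ge t_0$, write $\Delta U=U(t)-U(t_0)$. By (2.2),

$$z_i(t)\ge z_i(t_0)+\int_{t_0}^t\alpha f_i-\Delta U. \tag{5.1}$$

Multiplying by $z_i(t_0)$ and summing gives $z(t)\cdot z(t_0)\ge1-\alpha(t_0)\Delta U$. The squared Euclidean distance between these unit vectors is therefore at most $2\alpha(t_0)\Delta U$. Hence

$$\alpha(t)\le\alpha(t_0)+\sqrt{2n\,\alpha(t_0)\,\Delta U}. \tag{5.2}$$

A player thus cannot speed up without earning something.

For $\mu=1,2,4,\ldots$ up to $\sqrt n$, let $E_\mu$ be the set of times at which $\mu\le\alpha<2\mu$. Cover $E_\mu$ by successive closed intervals, called *windows of level $\mu$*. Each begins at the infimum of the part of $E_\mu$ not yet covered. It ends when $U$ has grown by $a\mu$, in which case it is *complete*, or else at $T$. Windows of one level have disjoint interiors, and at most one of them is incomplete.

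A window of level $\mu$ begins with $\alpha\le2\mu$. Since $\sqrt{na}=1/a$, (5.2) gives $\alpha\le4\mu/a$ throughout the window. The levels whose windows contain a given time $t$ thus satisfy $\mu\ge a\alpha(t)/4$, and their reciprocals sum to at most $8/(a\alpha(t))$.

The integral of $\alpha H/(a\mu)$ over a complete window equals 1. Summing these integrals shows that there are at most $8J/a^2$ complete windows. There are at most $1+\frac12\log_2n\le2/a$ incomplete ones.

Fix a row $i$ and a window of level $\mu$. Let $E$ be the part of $E_\mu$ in that window, and put

$$J_E=\int_EH\,dt,\qquad R(t)=\int_{E\cap[0,t]}\alpha f_i .$$

By (5.1), $z_i\ge[R-a\mu]^+$ in the window. Almost everywhere on $E$, therefore,

$$H\ge\frac{z_if_i}{\alpha}\ge\frac{[R-a\mu]^+\dot R}{4\mu^2}.$$

Integration gives $R(T)\le a\mu+\mu\sqrt{8J_E}$, and so

$$\int_Ef_i\,dt\le a+\sqrt{8J_E}\le2a+\frac{2J_E}{a}.$$

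The sets $E$ partition $[0,T]$, apart from finitely many points. Adding over all windows, we obtain

$$\int_0^Tf_i\,dt\le2a\Big(\frac{8J}{a^2}+\frac2a\Big)+\frac{2J}a=18n^{1/3}\int_0^TH\,dt+4. \tag{5.3}$$

To return to discrete time, divide play into blocks of $\lceil8/(\varepsilon h)\rceil$ periods, and rescale $z$ to unit length at the start of each. The drift is linear in $z$, with coefficients bounded in terms of $n$. Thus (2.5) applies uniformly over starting points and over sequences of returns. For small $s$, the mean of $H$ in every block is within $\varepsilon/(36n^{1/3})$ of its continuous counterpart. By (5.3), the mean of $f_i-18n^{1/3}H$ in every block is then at most $\varepsilon$. Averaging over $i$ with an optimal mixture gives the following guarantee.

THEOREM 5.1: *For any adjustment rule $F$, any $n$, and any $\varepsilon>0$, there is $s_0>0$ such that the following holds for $0<s<s_0$. In any game with $n$ rows, entries in $[0,1]$, and value $v$, a player $X$ who follows (2.1) obtains*

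$$\liminf_{Q\to\infty}\frac1Q\sum_{q<Q}H_q\ge\frac{v-\varepsilon}{18\,n^{1/3}}$$

*from any initial mixture and against any play by $Y$.*

The exponent cannot be improved. Let $n\ge4096$, $k=\lceil n^{1/3}\rceil$, and $N=n-k-1$. Consider the game with three columns that has $N$ rows $(1,0,0)$, $k$ rows $(0,1,0)$, and one row $(\frac12,\frac12,\frac12)$. Its value is $1/2$.

When identical rows have equal scores, let $u_1,u_2,u_3$ be the three scores multiplied by $\sqrt N,\sqrt k,1$, respectively. Then $u$ is a unit vector and $\alpha=\sqrt Nu_1+\sqrt ku_2+u_3$. Put $\tau=2/\sqrt{Nk}$. Starting from $u=(1,0,0)$, let $Y$ play as follows.

(i) *Column 2 for time $\tau$.* The drift of $u_1$ is at most $-\sqrt{Nk}\,u_2$, and that of $u_2$ is at least $\sqrt{Nk}\,u_1$. So $\arctan(u_2/u_1)$ grows at rate at least $\sqrt{Nk}$ until $u_1$ vanishes, which happens before time $\tau$. The drift of $u_3$ is at most $\sqrt N/2$, so $u_3\le1/\sqrt k$.

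(ii) *Column 3 for time $1/k$.* Now $u_1$ stays zero, and the drift of $u_3$ is at most $\sqrt k/2$. Hence $u_3\le3/(2\sqrt k)$ and $u_2\ge1/2$. It follows that $H=u_3/(2\alpha)\le3/(2k)$.

(iii) *Column 1 for time $5\tau$.* As in (i), $u_2$ vanishes within time $\tau$. Meanwhile $u_3$ gains at most $\tau\sqrt k/2=1/\sqrt N$, so $u_3\le2/\sqrt k\le1/2$. After that $u_1\ge1/2$, and the drift of $u_3$ is at most $-\sqrt N/4$. Thus $u_3$ vanishes within a further $4\tau$.

This round returns $u$ to $(1,0,0)$. Since $k\le\frac{17}{16}n^{1/3}$ and $N\ge0.99n$, the mean of $H$ over the round is at most

$$\frac3{2k}+6\tau k=\frac3{2k}+12\sqrt{k/N}\le14\,n^{-1/3}.$$

Player $Y$ can also produce the state $(1,0,0)$ from any unit vector of scores. Suppose he holds column 1 or column 2 fixed. By (2.6), $\dot H=\sum\psi_i\tilde\psi_i\ge0$. The score of a row paying 1 grows at rate at least $1-H$ and cannot exceed 1, so $H\ge3/4$ from time 4 on. Every row paying less than 1 then has drift at most $-1/4$, and its score vanishes by time 8. Playing column 2 for time 8 therefore makes the first $N$ scores zero, and hence equal thereafter. Playing column 1 for a further time 8 produces $u=(1,0,0)$.

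Let $Y$ repeat a block consisting of this preparation and enough rounds to make the mean of $H$ at most $14.5\,n^{-1/3}$. Rounding the finitely many switching times in a block to multiples of $h$ changes the solution by $O(h)$. Applying (2.5) to each block completes the proof of the converse bound.

THEOREM 5.2: *For every $n\ge4096$ there is an $n\times3$ game with entries in $[0,1]$ and value $1/2$ with the following property. For any adjustment rule $F$ and every sufficiently small stake, some periodic sequence of columns holds a player $X$ who follows (2.1) to*

$$\limsup_{Q\to\infty}\frac1Q\sum_{q<Q}H_q\le15\,n^{-1/3},$$

*whatever his initial mixture.*

## 6. CONCLUSIONS

Crawford's process can fail to find a pure saddle point that follows from strict dominance alone, and the player favored by the game can lose almost all of its value. Three observations help to place this result.

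(i) The failure comes from the factors $\alpha$ and $\beta$ in (2.3). For the saddle point $(D,4)$ with value $v$, we always have $\psi_D\ge v-H$ and $\phi_4\ge H-v$. Under regret matching$^+$ the scores accumulate $\psi$ and $\phi$ themselves, so the two optimal strategies cannot both lose credit. Division by the sum makes the players weight time differently. Each can then do better than the value according to his own weighting, and both discard their optimal strategies.

(ii) With small stakes the loss cannot appear in a $2\times2$ game. For $n=2$ and unit weights, (2.6) gives $\psi_1\le x_2\dot x_1/(x_1^2+x_2^2)$. The right side is the derivative of a bounded function of $x_1$, and the same holds for the other row. The block argument of Section 5 then shows that a learner with two strategies secures the full value, up to an error that vanishes with the stake.

(iii) The games of Theorem 4.1 contain very many nearly identical strategies, and I have not tried to economize on them. Theorem 5.1 shows that at least a constant multiple of $\varepsilon^{-3}$ rows is necessary as $\varepsilon\to0$. Theorem 5.2 attains the cube-root order with an opponent who follows a prepared schedule. Whether a second learner can attain it remains open.

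Instability of mixed solutions might have been thought harmless to the theory's prediction of returns, particularly for cautious players in games that need no mixing. For this class of learning rules, neither slow adjustment nor dominance solvability is enough to support that prediction.

## REFERENCES

[1] BERGER, U., AND J. HOFBAUER: "Irrational Behavior in the Brown–von Neumann–Nash Dynamics," *Games and Economic Behavior*, 56 (2006), 1–6.

[2] BOWLING, M., AND M. VELOSO: "Multiagent Learning Using a Variable Learning Rate," *Artificial Intelligence*, 136 (2002), 215–250.

[3] CAI, Y., G. FARINA, J. GRAND-CLÉMENT, C. KROER, C.-W. LEE, H. LUO, AND W. ZHENG: "Last-Iterate Convergence Properties of Regret-Matching Algorithms in Games," arXiv:2311.00676.

[4] CRAWFORD, V. P.: "Learning the Optimal Strategy in a Zero-Sum Game," *Econometrica*, 42 (1974), 885–891.

[5] HART, S., AND A. MAS-COLELL: "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, 68 (2000), 1127–1150.

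[6] HOFBAUER, J., AND W. H. SANDHOLM: "Stable Games and Their Dynamics," *Journal of Economic Theory*, 144 (2009), 1665–1693.

[7] HOFBAUER, J., AND W. H. SANDHOLM: "Survival of Dominated Strategies under Evolutionary Dynamics," *Theoretical Economics*, 6 (2011), 341–377.

[8] MERTIKOPOULOS, P., C. PAPADIMITRIOU, AND G. PILIOURAS: "Cycles in Adversarial Regularized Learning," arXiv:1709.02738.

[9] MERTIKOPOULOS, P., AND W. H. SANDHOLM: "Riemannian Game Dynamics," *Journal of Economic Theory*, 177 (2018), 315–364.

[10] MERTIKOPOULOS, P., AND Y. VIOSSAT: "Survival of Dominated Strategies under Imitation Dynamics," arXiv:2209.08416.

[11] SANDHOLM, W. H., E. DOKUMACI, AND R. LAHKAR: "The Projection Dynamic and the Replicator Dynamic," *Games and Economic Behavior*, 64 (2008), 666–683.

[12] SKOROKHOD, A. V.: "Stochastic Equations for Diffusion Processes in a Bounded Region," *Theory of Probability and Its Applications*, 6 (1961), 264–274.

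[13] TAMMELIN, O.: "Solving Large Imperfect Information Games Using CFR$^+$," arXiv:1407.5042.
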